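# Delay Limits of Pre-Coalescing When Many Uncoordinated Sources Share an EEE Interface

Claude

*Autonomous unpublished manuscript*

## Abstract

An Energy Efficient Ethernet (EEE) interface with hysteresis $h$ starts to sleep only after $h$ seconds without traffic. Pre-coalescing creates such silences at the source. With one source, a delay of about $h/\delta$ brings the normalized sleeping time within $\delta$ of its ideal value. We determine how far the technique can be taken when $N$ sources share the interface with no common clock phase and no feedback. For equal-rate fluid sources of fixed total load $\rho$, we optimize over all independent stationary pre-coalescers and over the wake-up timer of the interface. Let $\delta=N^{-\alpha+o(1)}$, with $0\le\alpha<1$ and $\delta$ at most a constant below $1-\rho$. As $N\to\infty$, the least worst-case delay attainable with high probability is

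$$
(1+o(1))\,\min\Big\{\frac1{1-\alpha},\,2-\rho\Big\}\,\frac{Nh}{\ln N}.
$$

The original pre-coalescing algorithm attains both branches once it is retuned. The first uses a short timer. The second uses a timer that locks the interface onto the bunch period.

## 1. Introduction

EEE interfaces save energy by entering a low power idle (LPI) mode between transmissions [2]. Many commercial devices first wait for a hysteresis time $h$, which can reach hundreds of microseconds, so even light traffic keeps them awake. Rodríguez-Pérez, Herrería-Alonso, Rodríguez-Rubio and López-Ardao [1] proposed to solve this by *pre-coalescing*: the source holds its traffic for $B$ seconds and then sends it as one bunch. They showed that $B\approx h/\delta$ keeps the interface in LPI for a fraction $1-\rho-\delta$ of the time, where $\rho$ is the load.

Their analysis covers a host interface, or a switch port dominated by one contributor. An uplink usually has many contributors, and it can fall asleep only when all of them are silent at once. One might hope that better algorithms, using random gaps, unequal periods or clustered bunches, could produce these common silences cheaply.

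This paper finds the asymptotically exact limit of all such algorithms for $N$ uncoordinated, equal-rate fluid sources. Our main contribution is a lower bound on delay that assumes only independence and stationarity of the pre-coalescers. We then give two tunings of the algorithm of [1] that together match it.

Table 1 summarizes the results. In it, $d$ is the wake-up timer of the interface, $H$ is the hysteresis plus the two transition times, and

$$
b=\frac{Nh}{\ln N},\qquad \delta=N^{-\alpha+o(1)}.
$$

**Table 1.** Least worst-case delay for fluid traffic, with fixed load and hardware, as $N\to\infty$.

| Setting | Target | Delay |
|---|---|---|
| One source [1], or a common clock | $\delta<1-\rho$ | $\Theta(h/\delta)$ |
| Uncoordinated, $d=0$ | $\delta\le(1-\rho)/4$ | $\Theta(Nh/\delta)$ |
| Uncoordinated, best $d$ | $\alpha\le\frac{1-\rho}{2-\rho}$ | $\sim b/(1-\alpha)$ |
| Uncoordinated, best $d$ | $\alpha\ge\frac{1-\rho}{2-\rho}$ and $\delta\ge H/b$ | $\sim(2-\rho)b$ |
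| Uncoordinated, best $d$ | $\delta=o(H/b)$ | $\sim(1-\rho)H/\delta$ |

The trade-off differs from the single-source one in three ways. First, it has a sharp threshold. For fixed $\varepsilon>0$, a delay of $(1-\varepsilon)b$ allows almost no sleep, while $(1+\varepsilon)b$ allows almost ideal sleep. Second, it has a plateau, on which a polynomially smaller $\delta$ costs no additional delay to first order. Third, a timer shorter than the bunch length, which brings no benefit with one source [1], now reduces the delay by a factor of order $(\ln N)/\delta$ for $H/b\le\delta\le(1-\rho)/4$.

Section 2 reviews earlier work, and Section 3 gives the model and the main theorem. Section 4 proves the lower bounds and Section 5 the matching tunings. Section 6 evaluates a finite-$N$ bound for real hardware parameters, and Section 7 concludes.

## 2. Related Work

Coalescing at the interface amortizes the mode transitions over several frames [2, 3]. Herrería-Alonso et al. [4] bounded the energy it can save under a mean delay target. Their interface has no hysteresis, so it never has to wait for a silence.

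Shaping traffic upstream so that links can sleep goes back at least to the buffer-and-burst scheme of Nedevschi et al. [5], who also discussed the value of aligning the bursts of different ingress routers. Mostowfi and Christensen [6] synchronize the senders of a switch with pause frames. We study what is possible without such coordination.

The closest model of aggregation is [7], which approximates the superposed traffic by a Poisson process and has no hysteresis. Applying that approximation to the formulas of [1], with $N/B$ bunches per second, suggests $B\approx Nh/\ln(\delta N)$. This heuristic agrees with our first branch. It misses the second, and it says nothing about other pre-coalescers. We know of no earlier lower bound for several pre-coalescers sharing an interface with hysteresis.

The scale $b$ reflects Lévy's result that the largest of $N$ uniform spacings is about $(\ln N)/N$ [8]. Always-on queues fed by periodic sources with random phases are also classical [9]. Our lower bound uses the first-moment method, applied to sequences of silences that the interface could visit in consecutive cycles.

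## 3. System Model

### 3.1. Interface

We use the hardware model of [1]. The interface serves traffic in FIFO order at rate 1, and it is awake and empty at time 0. After $h$ seconds with an empty queue and no arrivals, it makes a sleep transition of length $T_S$ and enters LPI.

The first arrival at or after the end of the hysteresis is a *trigger*. For a trigger at time $\tau$, the wake-up transition starts at $\tau+d$, or when the sleep transition ends if that is later. It lasts $T_W$. We write $H=h+T_S+T_W$.

The open interval from the start of a completed hysteresis to its trigger is a *silence*. Every silence has length at least $h$.

### 3.2. Uncoordinated Sources

Each of $N\ge2$ sources generates fluid traffic at rate $\rho/N$, where $0<\rho<1$. Frame transmission times are thus neglected, as they are in the derivation of $h/\delta$ in [1].

Source $i$ delivers its traffic in order and has a right-continuous backlog $Q_i(t)\ge0$. The work it delivers during $(s,t]$ is

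$$
\rho(t-s)/N+Q_i(s)-Q_i(t)\ \ge 0. \tag{1}
$$

The sources are *uncoordinated* if $Q_1,\dots,Q_N$ are independent stationary processes on $\mathbb R$. They need not be identically distributed or ergodic, and they may deliver at any speed. A *design* consists of their laws and a constant $d\ge0$. It may depend on every parameter of the problem.

The algorithm of [1] is one example. With fluid input it has period $P=B/(1-\rho/N)$, and once per period it sends a bunch of size $\beta=\rho P/N$ at line rate. Uncoordinated copies of it have independent uniform phases.

### 3.3. Performance Target

Let $\rho_{\rm LPI}$ be the lower limit, as $T\to\infty$, of the fraction of $[0,T]$ spent in LPI. Let $\mathcal D$ be the event that every bit generated after time 0 leaves the interface within $D$ seconds of its generation. A design *succeeds* on the event

$$
\mathcal S=\mathcal D\cap\{\rho_{\rm LPI}\ge1-\rho-\delta\}.
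$$

Define $D^*$ as the infimum of the $D$ for which some uncoordinated design has $\mathrm P(\mathcal S)\ge1/2$.

**Theorem 1.** *Fix $\rho,h,T_S,T_W$ and $\delta_0<1-\rho$. Let $N\to\infty$ with $0<\delta=\delta_N\le\delta_0$.*

*(a) If $\delta\ge H/b$ and $\ln(1/\delta)/\ln N\to\alpha\in[0,1]$, then*

$$
D^*=(1+o(1))\,\kappa(\alpha)\,b,\qquad \kappa(\alpha)=\min\Big\{\frac1{1-\alpha},\,2-\rho\Big\},
$$

*where $\kappa(1)=2-\rho$.*

*(b) If $\delta<H/b$, then, up to factors $1+o(1)$, $D^*$ lies between the maximum and the sum of $(2-\rho)b$ and $(1-\rho)H/\delta$. In particular, $D^*\sim(1-\rho)H/\delta$ when $\delta=o(H/b)$.*

The value $1/2$ is immaterial. Our lower bounds force $\mathrm P(\mathcal S)\to0$, and our designs have $\mathrm P(\mathcal S)\to1$.

### 3.4. Reference Cases

Each visit to LPI lies in a pause in transmission that is $H$ seconds longer than the visit. On $\mathcal D$, a pause lasts at most $D$, and pauses take at most a fraction $1-\rho$ of the time. Success therefore implies $1-\rho-\delta\le(1-\rho)(1-H/D)$, that is,

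$$
D\ge(1-\rho)H/\delta. \tag{2}
$$

The right side is the fluid limit of the single-source tuning in [1].

Sources with a common clock reach the same order for every $N$. They can send their bunches back to back with $P=H/\delta$ and $d=0$. This wastes at most $H$ seconds per period and gives delay at most $P+T_S+T_W$.

## 4. Limits of Uncoordinated Pre-Coalescing

### 4.1. Marks

Success requires $d\le D$, because a bit generated at a trigger waits at least $d$. We assume this from now on, and fix any positive $B\ge D-d$.

Call $t$ a *mark* of source $i$ if it belongs to the support of the source's deliveries, or if the last delivery was at least $B$ seconds earlier. The marks form independent stationary closed sets $G_i$, whose gaps have length at most $B$.

**Lemma 2.** *On $\mathcal D$, a silence that ends after time $D$ contains no mark.*

*Proof.* Let $\tau>D$ be its trigger, and let $f$ be the last delivery time of source $i$ before $\tau$. Bits generated just after $\max\{f,0\}$ cannot leave before $\tau+d$. Hence $f>0$ and $\tau-f\le D-d\le B$. Every instant of the silence lies in $(f,\tau)$, so it is not a mark. ∎

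Call $t$ *$x$-clear for source $i$* if $G_i\cap(t-x,t)=\emptyset$, and *$x$-clear* if this holds for all sources. In a gap of length $y\le B$, the instants that are $x$-clear for $i$ take a fraction $(1-x/y)^+$. By stationarity,

$$
\mathrm P(t\text{ is }x\text{-clear for }i)\le(1-x/B)^+. \tag{3}
$$

### 4.2. Sleeping Time Bound

**Proposition 3.** *For every uncoordinated design and every $B$ with $\max\{h,D-d\}\le B\le Nh$,*

$$
\mathrm E[\rho_{\rm LPI}\mathbf 1_{\mathcal D}]\le\Big(1-\frac hB\Big)^{N-1}\Big(1+\frac{Nd}B\Big). \tag{4}
$$

*Proof.* Let $\pi_i\ge h/B$ be the probability that a given instant is not $h$-clear for $i$. By Lemma 2, on $\mathcal D$ every late enough LPI instant either is $h$-clear or lies within $d$ seconds after a trigger. The $h$-clear instants have expected density at most $(1-h/B)^N$.

Every late enough trigger is an $h$-clear mark. Consider the marks of source $i$ that are $h$-clear for $i$. They are at least $h$ apart, and each is followed by $h$ seconds that are not $h$-clear for $i$. Their intensity is therefore at most $\pi_i/h$. By independence, $h$-clear marks have intensity at most $\varphi/h$, where

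$$
\varphi=\sum_i\pi_i\prod_{k\ne i}(1-\pi_k).
$$

When all $\pi_k\in[1/N,1)$,

$$
\frac{\partial\varphi}{\partial\pi_i}=\prod_{k\ne i}(1-\pi_k)\Big(1-\sum_{k\ne i}\frac{\pi_k}{1-\pi_k}\Big)\le0 .
$$

Since $h/B\ge1/N$, it follows that $\varphi\le N(h/B)(1-h/B)^{N-1}$. Adding the two contributions and applying Fatou's lemma gives (4). ∎

Take $B=D=(1-\eta)b$ with fixed $\eta\in(0,1)$. The right side of (4) is then at most $N^{-\eta/(1-\eta)+o(1)}$. By Markov's inequality $\mathrm P(\mathcal S)\to0$, which is the lower bound of Theorem 1 for $\alpha=0$.

#### 4.2.1. Poisson Traffic

The same argument applies to independent stationary sources that generate Poisson frames at rate $\lambda/N$ and hold each frame for at most $B$ seconds. Use only the deliveries as marks. The next frame is generated after a mean time $N/\lambda$ and is delivered within $B$. The following $h$ seconds are then not $h$-clear for its source.

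Restarting $B+h$ seconds after that frame was generated gives, by the renewal theorem, $\pi_i\ge h/B'$ with $B'=B+h+N/\lambda$. So, if $B'\le Nh$, the right side of (4) with $B'$ in place of $B$ bounds $\mathrm E[\rho_{\rm LPI}]$. All other proofs in this paper concern fluid traffic.

#### 4.2.2. Effect of Removing the Timer

**Proposition 4.** *If $d=0$, $\delta\le(1-\rho)/4$ and $\mathrm P(\mathcal S)\ge1/2$, then*

$$
D\ge\frac{1-\rho}{4\ln(4/(1-\rho))}\cdot\frac{Nh}{\delta}.
$$

*A delay of $O(Nh/\delta)$ is attainable with $d=0$.*

*Proof.* Take $B=D$ and $x=(D/N)\ln(4/(1-\rho))$. By (3), an instant is $x$-clear with probability at most $(1-\rho)/4$. By Fatou's lemma, on some successful sample path the $x$-clear instants have lower density at most $(1-\rho)/2$.

With $d=0$, all LPI time lies in silences. Each late enough silence contains at most $x$ seconds that are not $x$-clear. Each silence also wastes at least $h$ seconds, so silences occur at rate at most $\delta/h$. Hence

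$$
1-\rho-\delta\le(1-\rho)/2+x\delta/h,
$$

which gives the bound.

For the converse, use the algorithm of [1] with $P=NH/\delta$. Each bunch wastes at most $H$ seconds, and the delay is at most $2P+T_S+T_W$. ∎

### 4.3. Delay Bound for Small Deviations

When $\delta$ is small, the mere existence of silences is not enough. After each wake-up, the interface must find a new silence almost as soon as it has drained its queue. The sources can try to arrange this by correlating their own transmissions over time. We now bound what any such correlation can achieve.

**Proposition 5.** *Fix $0<\alpha<1/2$ and $0<\eta<1$. For $\delta=N^{-\alpha}$ and $D=(1-\eta)\kappa(\alpha)b$, we have $\mathrm P(\mathcal S)\to0$ uniformly over uncoordinated designs.*

Note that $D\le2b$. If $D-d<b/2$, the claim follows from (4) with $B=b/2$. We may therefore take

$$
B=D-d\in[b/2,\,2b].
$$

Fix $\varepsilon>0$ so small that

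$$
\frac{1-\varepsilon}{(1+2\varepsilon)(1-\eta)}\ge1+\varepsilon, \tag{5}
$$

and set

$$
K=\lceil1/\varepsilon\rceil,\qquad g=(1-\varepsilon)h,\qquad \ell=\frac d{1-\rho},\qquad \Delta=DN^{-\alpha}\ln N .
$$

Here $\ell$ is the length of a cycle with no waste, and $\Delta$ is a tolerance around it. Implied constants below do not depend on the design.

We first thin the marks. For each source, cut the time axis into closed cells of length $B$, with an independent uniform offset. Keep only the first and last mark of each cell. The retained marks are stationary and independent across sources. Consecutive ones are at most $B$ apart, and each cell contributes at most two.

Let $Z_i$ be the union of the intervals $(y,y+g)$ over the retained marks $y$ of source $i$. Then

$$
g/B\le \mathrm P(t\in Z_i)\le2h/B. \tag{6}
$$

A *chain* is a sequence $t_1<\dots<t_K$ of points of the grid $\varepsilon h\mathbb Z$ whose consecutive differences are at least $g$ and lie in $[\ell-\Delta,\ell+\Delta]$. It is *unblocked* if none of its points belongs to any $Z_i$.

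#### 4.3.1. Unblocked Chains Are Rare

**Lemma 6.** *The expected number of unblocked chains with $t_1=0$ is at most $N^{-1-\varepsilon+o(1)}$.*

*Proof.* By independence, a given chain is unblocked with probability at most $e^{-U}$, where

$$
U=\sum_i\mathrm P(t_j\in Z_i\text{ for some }j).
$$

We bound $U$ in two ways.

*First bound.* By stationarity, the $i$th term of $U$ is the expected density of $\bigcup_j(Z_i-t_j)$. A retained mark $y$ contributes to this set the $K$ disjoint intervals $(y-t_j,\,y-t_j+g)$. They lie in a window of length

$$
L=t_K-t_1+g\le K(\ell+\Delta).
$$

We can greedily select retained marks at successive distances in $[L,L+B]$, and their windows are disjoint. The density is thus at least $Kg/(L+B)$, so

$$
U\ge\frac{Ng}{\ell+\Delta+B/K}. \tag{7}
$$

*Second bound.* Call a grid point $x\in(0,K(\ell+\Delta)]$ a *resonant lag* if

$$
R(x)=\sum_i\mathrm P(0\in Z_i,\ x\in Z_i)\ge1 .
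$$

Since $K(\ell+\Delta)=O(B)$, each $Z_i$ contains $O(1)$ grid points of this range. By (6),

$$
\sum_xR(x)=O(1)\sum_i\mathrm P(0\in Z_i)=O(Nh/B)=O(\ln N).
$$

Every design therefore has only $O(\ln N)$ resonant lags.

Call an index $j$ of the chain *new* if no difference $t_j-t_k$ with $k<j$ is resonant. Let $q\ge1$ be the number of new indices. No two new indices are at a resonant lag. Bonferroni's inequality, applied to the new indices and summed over the sources, gives

$$
U\ge qNg/B-K^2. \tag{8}
$$

*Combining the bounds.* Multiply (8) by $B$ and (7) by $(1-\rho)(\ell+\Delta+B/K)$, and add. Since $B+(1-\rho)\ell=D$ and $\Delta+B/K\le2\varepsilon D$ for large $N$,

$$
(U+K^2)(1+2\varepsilon)D\ge(q+1-\rho)Ng .
$$

By the definition of $\kappa$,

$$
q+1-\rho=(2-\rho)+(q-1)\ge\kappa(\alpha)\,[1+(q-1)(1-\alpha)].
$$

Substituting $D$ and using (5), we obtain

$$
U\ge(1+\varepsilon)\,[1+(q-1)(1-\alpha)]\ln N-K^2. \tag{9}
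$$

*Counting chains.* There are at most $2^K$ choices for the set of new indices. Given the earlier points, a new point other than $t_1$ has $O(\Delta/h)=O(N^{1-\alpha})$ possible positions. Any other point is at a resonant lag from an earlier one, so it has $O(\ln N)$ positions.

Hence at most $N^{(q-1)(1-\alpha)+o(1)}$ chains start at 0 and have $q$ new indices. Multiplying by the bound on $e^{-U}$ from (9) and summing over $q\le K$ proves the lemma. ∎

#### 4.3.2. Success Requires Many Unblocked Chains

*Proof of Proposition 5.* Put $Q(t)=\sum_i\min\{Q_i(t),D/N\}$. On $\mathcal D$ this is the total source backlog for $t>D$. Call a grid point $t$ *atypical* if

$$
|Q(t)-\mathrm EQ(0)|>D\sqrt{(\ln N)/N}.
$$

By Hoeffding's inequality [10], a sum of $N$ independent variables in $[0,a]$ deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/(Na^2)}$. So a grid point is atypical with probability at most $2N^{-2}$.

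Define three quantities on $[0,T]$:

- $X(T)$, the measure of the $h$-clear instants;
- $A(T)$, the number of atypical grid points;
- $C(T)$, the number of unblocked chains that start there.

Let

$$
\Xi(T)=\frac{X(T)/\delta+D\,A(T)+D\,C(T)}T .
$$

By (3) and $B\le2b$, we have $\mathrm EX(T)\le TN^{-1/2}$. Together with $\alpha<1/2$, $D/h=O(N)$, Lemma 6 and Fatou's lemma, this gives

$$
\mathrm E\big[\liminf_{T\to\infty}\Xi(T)\big]\to0\qquad(N\to\infty).
$$

By Markov's inequality, it suffices to show that, for large $N$, success implies $\liminf_T\Xi(T)\ge c$, where $c=(1-\rho)/(12K)$.

Suppose instead that a successful path has $\Xi(T)<c$ for arbitrarily large $T$. In the rest of this proof, $O(1)$ and $o(T)$ refer to these $T$, with $N$ and the path fixed.

Let $\tau_1<\dots<\tau_n$ be the triggers in $(2D,T]$. The LPI time is at most $nd+X(T)+O(1)$, and $X(T)\le\delta T$. Therefore

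$$
nd\ge(1-\rho-2\delta)T-o(T),\qquad\text{and so}\qquad n\ge\frac{(1-\rho)T}{2D}. \tag{10}
$$

Let $Y_j$ be the work delivered in $[\tau_j,\tau_{j+1})$. All of it is transmitted between $\tau_j+d$ and $\tau_{j+1}$, so

$$
w_j=\tau_{j+1}-\tau_j-d-Y_j\ge0 .
$$

The backlogs are bounded. Hence (1) and (10) give

$$
\sum_{j<n}w_j\le(1-\rho)T-nd+O(1)\le3\delta T. \tag{11}
$$

Let $t_j$ be the last grid point strictly before $\tau_j$. The interval $(t_j-g,\tau_j)$ lies in a silence, so $t_j$ belongs to no $Z_i$ by Lemma 2. Triggers are at least $h$ apart, so $t_{j+1}-t_j\ge g$. Nothing is delivered between $t_j$ and $\tau_j$, so (1) gives

$$
Y_j=\rho(t_{j+1}-t_j)+Q(t_j)-Q(t_{j+1}).
$$

It follows that

$$
(1-\rho)\,|t_{j+1}-t_j-\ell|\le w_j+|Q(t_j)-Q(t_{j+1})|+\varepsilon h. \tag{12}
$$

Call step $j$ *regular* if $w_j\le(1-\rho)\Delta/2$ and neither $t_j$ nor $t_{j+1}$ is atypical. Because $\alpha<1/2$, for large $N$ inequality (12) gives $|t_{j+1}-t_j-\ell|\le\Delta$ at every regular step. By (11), the number of other steps is at most

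$$
\frac{6\delta T}{(1-\rho)\Delta}+2A(T)\le\frac TD\Big(\frac6{(1-\rho)\ln N}+2c\Big)\le\frac{3cT}D .
$$

Any $K-1$ consecutive regular steps form an unblocked chain. Thus

$$
C(T)\ge n-\frac{3KcT}D-O(1)\ge\frac{(1-\rho)T}{4D}-O(1),
$$

which contradicts $\Xi(T)<c$. ∎

If $\delta=N^{-\alpha+o(1)}$ with $\alpha>0$, then eventually $\delta\le N^{-\alpha'}$ for each positive $\alpha'<\min\{\alpha,1/2\}$. Apply Proposition 5 to $\alpha'$ and let it increase to that minimum. Since $\kappa$ is continuous and $\kappa(1/2)=2-\rho$, this proves the lower bound in Theorem 1(a). The same argument and (2) prove the lower bound in (b).

## 5. Tuning the Pre-Coalescers and the Timer

Let every source run the algorithm of [1] with period $P=\nu b$, where $\nu>1$ is fixed.

A bunch arrives at least as fast as the interface can send it. The transmission and sleeping periods are therefore unchanged if we regard each bunch as arriving whole at its starting time. We do so below.

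### 5.1. Openings in the Aggregate Traffic

The *reference queue* is an always-on queue with the same input, in its periodic regime. An *opening* is an open interval of length $h$ throughout which it is empty.

**Lemma 7.** *Fix $\theta\in(1/\nu,1)$, and put $V=P(\ln N)/\sqrt N$ and $\Gamma=PN^{\theta-1}$. With probability tending to 1:*

*(i) for all $x$, the work arriving in any interval of length $x$ is at most $\rho x+V$;*

*(ii) every interval of length $\Gamma$ contains an opening.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [11], the empirical distribution function of the phases deviates from the uniform one by more than $y$ with probability at most $2e^{-2Ny^2}$. Take $y=(\ln N)/(2\sqrt N)$. A whole period carries exactly $\rho P$ units of work, so (i) follows.

For (ii), write the cyclic spacings between bunches as $PE_k/\sum_jE_j$. Here $E_1,\dots,E_N$ are independent exponentials of mean 1, indexed modulo $N$, and spacing $k$ follows bunch $k$. Choose $\zeta>0$ and $\theta'$ with

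$$
\mu=(1+\zeta)\rho<1,\qquad(1+\zeta)/\nu<\theta'<\theta,
$$

and let $m_0=\lceil\ln^2N\rceil$. By Chernoff and union bounds, all of the following hold with probability tending to 1:

- $N/2\le\sum_jE_j\le(1+\zeta)N$;
- $\max_jE_j\le2\ln N$;
- every $m$ consecutive $E_j$, with $m_0<m\le N$, sum to at least $\mu m$.

Call $k$ *good* if

$$
E_{k-1}+\dots+E_{k-m}\ge\mu m\quad(1\le m\le m_0),\qquad E_k\ge(1+\zeta)(Nh/P+\rho).
$$

Suppose that $k$ is good and the three listed properties hold. The $m$ spacings before bunch $k$ then sum to at least $m\beta$ for every $m\le N$, and by periodicity for every $m$. So bunch $k$ finds the reference queue empty. The next spacing is at least $\beta+h$, so it contains an opening.

A random walk with positive drift stays nonnegative forever with positive probability. Hence $k$ is good with probability $\Omega(N^{-(1+\zeta)/\nu})$. This event depends only on $E_{k-m_0},\dots,E_k$. A run of $\lceil N^{\theta'}\rceil$ indices thus contains $N^{\theta'-o(1)}$ independent trials, and has no good index with probability $\exp(-N^{\Omega(1)})$.

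By a union bound, with probability tending to 1 every such run has a good index. Each spacing is at most $4P(\ln N)/N$, so each run spans $o(\Gamma)$ seconds. This proves (ii). ∎

Assume from now on that (i) and (ii) hold and that $d\ge T_S$. Transmission then resumes exactly $d+T_W$ seconds after each trigger.

Consider a bit that reaches the interface at time $t$, in a backlogged period that began at time $s$. By (i), it leaves no later than $s+d+T_W+\rho(t-s)+V$. Bunches cut by time 0 add at most $\beta$ to this bound. The bit waited at most $P-\beta$ at its source, so every delay is at most

$$
P+d+T_W+V. \tag{13}
$$

Comparing the workloads of the interface and the reference queue gives two further facts.

* **(F1)** Once the reference queue has emptied, which happens by time $P$, the interface always holds at least as much work. So the $h$ seconds before any trigger later than $P+h$ form an opening.
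* **(F2)** Once the interface is awake and empty, it holds no more work than the reference queue until it sleeps. So it starts to sleep by the end of the next complete opening.

### 5.2. Short Timer

By (i), the interface empties within $(d+T_W+V)/(1-\rho)$ seconds of a trigger. By (ii) and (F2), it starts to sleep within a further $\Gamma$ seconds.

Measure cycles between the starts of sleep transitions. If the trigger comes $x\ge0$ seconds into a cycle, the cycle contains $x+d-T_S$ seconds of LPI. Its LPI fraction is at least

$$
\frac{x+d-T_S}{x+(d+T_W+V)/(1-\rho)+\Gamma}\ \ge\ 1-\rho-\frac{T_S+T_W+V+\Gamma}d. \tag{14}
$$

Suppose that $\delta=N^{-\alpha+o(1)}$ with $\alpha<1/2$, and fix $\varepsilon>0$. Choose

$$
P=\frac{1+\varepsilon}{1-\alpha}\,b,\qquad d=\varepsilon P,\qquad \frac{1-\alpha}{1+\varepsilon}<\theta<1-\alpha .
$$

The last term of (14) is $O(N^{\theta-1}+N^{-1/2}\ln N)=o(\delta)$. By (13), the delay is at most

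$$
\big((1+\varepsilon)^2+o(1)\big)\frac b{1-\alpha}.
$$

The first branch of $\kappa$ applies only for $\alpha\le(1-\rho)/(2-\rho)<1/2$. Letting $\varepsilon\to0$ therefore proves the upper bound on that whole branch.

### 5.3. Locked Timer

A smaller deviation does not require more openings, because the interface can reuse the one it has just found. Choose

$$
P=(1+\varepsilon)b,\qquad p=\Big\lceil\frac H{\delta P}\Big\rceil,\qquad d=(1-\rho)pP-h-T_W. \tag{15}
$$

For large $N$ we have $d\ge T_S$. By the first paragraph of Section 5.2, there are infinitely many triggers.

Let $\tau>P+h$ be one of them, and put $\tau'=\tau+pP$. We claim that the next trigger occurs no later than $\tau'$.

By (F1) and periodicity, $(\tau'-h,\tau')$ is an opening and a bunch arrives at $\tau'$. The work arriving in $[\tau,\tau')$ is exactly $\rho pP$. Transmission resumes at

$$
\tau+d+T_W=\tau'-h-\rho pP,
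$$

so the interface empties by time $\tau'-h$. By (F2), it starts to sleep by time $\tau'$. Either an earlier bunch or the bunch at $\tau'$ is then a trigger, which proves the claim.

Each trigger yields at least $d-T_S=(1-\rho)pP-H$ seconds of LPI. Hence

$$
\rho_{\rm LPI}\ge1-\rho-\frac H{pP}\ge1-\rho-\delta .
$$

By (13), the delay is at most $P+(1-\rho)pP+V$. If $\delta\ge H/b$, then $p=1$ and this is $(2-\rho+o(1))P$. In general, it is at most $(1-\rho)H/\delta+(2-\rho+o(1))P$. Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

## 6. Numerical Results

Theorem 1 is asymptotic, but Proposition 3 also applies at ordinary port counts. The values below are evaluations of that bound; no simulation is involved.

Let $h\le D\le Nh$. If $D-d<h$, then (4) with $B=h$ gives zero. Otherwise take $B=D-d$, and put $z=d/B$ and $u=(N-1)h/D$. Since $1-h/B\le(1-h/D)e^{-hz/D}$, maximizing $(1+Nz)e^{-uz}$ over $z$ gives, for every timer,

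$$
\mathrm E[\rho_{\rm LPI}\mathbf 1_{\mathcal D}]\le\frac Nu\,e^{u/N-1}\Big(1-\frac hD\Big)^{N-1}. \tag{16}
$$

For Poisson sources whose holding time and timer sum to at most $D$, Section 4.2.1 gives the same bound on $\mathrm E[\rho_{\rm LPI}]$, with $D+h+N/\lambda$ in place of $D$.

Table 2 uses the non-aggressive setting of [1], $h=600$ µs, on a 10 Gb/s link at 10% load. The budget is $D=6$ ms, which is the value $h/\delta$ recommended there for $\delta=0.1$. With a single source, it gives about 81% of the time in LPI.

**Table 2.** Upper bounds on the expected time in LPI, for all uncoordinated pre-coalescers and timers that meet the budget.

| Sources | Fluid traffic | Poisson traffic, 1500-byte frames |
|---|---|---|
| 24 | 38% | 59% |
| 48 | 3.0% | 8.1% |
| 96 | 0.02% | 0.25% |

When the same load comes from 48 hosts, at least nine tenths of the single-source sleeping time is lost, whichever uncoordinated algorithm they run.

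## 7. Conclusions

For many uncoordinated, equal-rate fluid sources, an interface with hysteresis cannot sleep appreciably until the delay budget reaches about $Nh/\ln N$. A further factor of at most $2-\rho$ reduces the deviation from ideal sleep to order $(\ln N)/N$. Throughout this range, the algorithm of [1] with a suitable interface timer is asymptotically optimal, including the constant. Better independent pre-coalescers therefore cannot recover the single-source delay there, whereas a common clock recovers its order.

Theorem 1 concerns worst-case delay and a constant timer, and the locked tuning requires equal source periods. When $\delta$ is below $H/b$ but of the same order, our bounds leave a gap of up to a factor of two. That window, the effect of clock drift, and a matching result for Poisson traffic remain open.
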